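\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\eps{\epsilon}
\def\R{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\E}{\operatorname{E}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\operatorname{poly}}

\title{Optimal sampling for subspace approximation with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ points in $\R^d$, $\ell_p$ subspace approximation with outliers asks for a $k$-dimensional subspace with the least sum of $p$-th powers of distances after an $\alpha$ fraction of the points is discarded. Deshpande and Pratap considered inputs on which the inliers carry at least a $\delta$ fraction of the error of the optimal subspace. They claimed that the span of $\tilde O((p^2k^2/\eps^2)\log(1/\delta))$ adaptively sampled points contains a $(1+\eps)$-approximate solution.

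Under the same assumption, we prove that $\lceil 4pk/(\eps\delta\alpha)\rceil$ \emph{uniformly random} points suffice, for every $p\ge1$ and with no extra outliers. The sample is chosen without reading the data, and this sample complexity is optimal in all five parameters. For fixed $p$ and $\alpha=1/2$, no polynomial-time algorithm beats the uniform sample by more than a constant factor, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. In particular, the logarithmic bound claimed earlier is unattainable in polynomial time. With an overhead that is exponential in $\poly(pk/\eps)$ and, for fixed $p,k,\eps$, polynomial in $1/\delta$, we go below that bound. We find $\tilde O(pk/\eps)$ points, regardless of $\delta$, together with the solution in their span. The time is at most linear in $n$ and $d$, and is independent of $n$ for constant $\alpha$. The uniform sampling theorem extends to M-estimators and to affine subspaces, with multiplicative error.
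\end{abstract}

\section{Introduction}
A basic way to summarize points $x_1,\dots,x_n\in\R^d$ is to fit a subspace of small dimension $k$ to them. For $1\le p<\infty$, the $\ell_p$ subspace approximation problem measures the fit of a subspace $W$ by $\sum_i d(x_i,W)^p$. A standard first step is to select a few input points whose span contains a nearly optimal solution. For $p=2$ this is done by squared-length and adaptive sampling \cite{FKV,DRVW,DV06}. For general $p$, Shyamalkumar and Varadarajan \cite{SV} proved that $\tilde O(k^2/\eps)$ suitable points exist, and Deshpande and Varadarajan \cite{DV07} found $(k/\eps)^{O(p)}$ such points efficiently. Woodruff and Yasuda \cite{WY} reduced the existential bound to $\tilde O(k/\eps)$ for $1<p<2$. Strong coresets of size $\tilde O_p(k^{\max\{1,p/2\}}/\eps^2)$ are now known \cite{LMW}. These guarantees concern the error summed over all the points.

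With outliers, we may discard $m=\alpha n$ points, where $0<\alpha<1$. It is convenient to allow fractional discarding. For real $t\ge0$, put
\[
c_i(W)=d(x_i,W)^p,\qquad
\cost_t(W)=\min\Big\{\sum_i w_i\,c_i(W)\;:\;w\in[0,1]^n,\ \sum_i w_i\ge n-t\Big\}.
\]
For an integer $t\le n$, this is the error on the $n-t$ points nearest to $W$. Let $V^*$ minimize $\cost_m$ among subspaces of dimension at most $k$, let $\OPT=\cost_m(V^*)$, and let $I$ index its $n-m$ nearest points. We write $\spn(S)$ for the span of the points indexed by $S$. For $0<\eps\le1$, call $S$ \emph{good} if $\spn(S)$ contains a subspace $W$ with
\[
\dim W\le k\qquad\text{and}\qquad \cost_m(W)\le(1+\eps)\,\OPT .
\]

The problem is hard even when $\OPT=0$ \cite{HM}. The approximation schemes of \cite{HV} (for maximum distance) and \cite{DFPS} (for $p=2$) take time $n^{\poly(k/\eps)}$ on general inputs. Bhaskara and Kumar \cite{BK} obtain polynomial time by enlarging both the dimension and the number of outliers. Uniform sampling has been used to fit most of the points coarsely \cite{HP}, and for sublinear algorithms that discard extra points \cite{FL,Ding}.

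Deshpande and Pratap \cite{DP} keep the outlier budget exact by assuming
\begin{equation}\label{eq:A}
\OPT\ \ge\ \delta\cdot\cost_0(V^*).
\end{equation}
Their main theorem (Theorem 12) asserts that one can then efficiently find a good set of size
\begin{equation}\label{eq:claim}
\tilde O\big((p^2k^2/\eps^2)\log(1/\delta)\log\log(1/\delta)\big).
\end{equation}
Their algorithm makes many passes over the data, and they later gave a two-pass version for $p=2$ \cite{DP21}. The proof of \eqref{eq:claim} has a gap, and we show that it cannot be repaired in polynomial time unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Our aim is to find the bounds that \eqref{eq:A} does allow.

\section{Our contributions}
\begin{itemize}
\item Under \eqref{eq:A}, a uniform sample of $\lceil4pk/(\eps\delta\alpha)\rceil$ points is good (Theorem~\ref{thm:main}(a)). No pass over the data is needed. For constant $\alpha$ and $\delta$, the size is $O(pk/\eps)$, against $\tilde O(p^2k^2/\eps^2)$ in \eqref{eq:claim}. Up to a constant factor, the bound survives if $99\%$ of the outliers are arbitrarily far away. For very small $\alpha$ and fixed $p,\eps$, adaptive sampling gives size $O(k^2\log(2k)+k/\delta)$ (Theorem~\ref{thm:main}(b)).

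\item We remove $\delta$ from the size altogether. Theorem~\ref{thm:small} finds a good set of
\[
O\big((pk/\eps)\log(2pk/\eps)\big)
\]
points, which is optimal up to the logarithm, and also outputs the subspace. It reads only $\tilde O(p^2k^2/(\eps^4\delta^2\alpha))$ points, and its running time is never more than linear in $n$ and $d$. The price is an overhead that is superpolynomial in the other parameters.

\item The uniform sample is optimal in two senses. Every algorithm must read or output $\Omega(pk/(\eps\delta\alpha))$ points (Theorem~\ref{thm:query}). For fixed $p$, a polynomial-time algorithm needs $\Omega(k/(\eps\delta))$ output points even if it reads everything, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem~\ref{thm:hard}). Thus the factor $1/\delta$ in our first result and a superpolynomial overhead in our second are both unavoidable. The particular algorithm of \cite{DP} fails unconditionally (Proposition~\ref{prop:example}).

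\item The main tool is Lemma~\ref{lem:loo}. For \emph{any} distribution, $s$ independent samples span a $k$-dimensional subspace whose expected relative excess distance, compared with any fixed $k$-dimensional subspace, is at most $k/(s+1)$. The lemma does not refer to a loss function. It therefore also covers M-estimators, affine subspaces and unions of affine subspaces.
\end{itemize}
Two questions are left open. For very small $\alpha$, our polynomial-time bounds do not match in $\eps$. Also, \cite{DP} claims a weaker, bi-criteria guarantee, in which the whole span serves as the solution. We refute their algorithm for that guarantee too, but do not rule out other polynomial-time algorithms for it.

Running times count arithmetic operations, including powers and random draws. We write $P_U$ for the orthogonal projection onto $U$, $P_S$ for the one onto $\spn(S)$, and $z_+=\max\{z,0\}$.

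\section{Warm-up: least squared error for a line}
\subsection{Additive error need not decay over rounds}
In \cite{DP}, a round of adaptive sampling bounds the new error on $I$ by the optimum plus $\eps$ times the old error on \emph{all} points. The proof of their Theorem 4 then substitutes this bound into itself. The substitution is invalid, because the previous round controls only the sum over $I$. The following example has $k=1$, $p=2$ and $\alpha=1/2$.

\begin{prop}\label{prop:example}
For arbitrarily small $\delta$ there is an input satisfying \eqref{eq:A} with the following property. Draw at most $1/(320\delta)$ points, each with probability proportional to its squared distance from the span of some earlier draws. With probability at least $0.9$, even the whole span of the sample has cost at least $4\,\OPT$.
\end{prop}
\begin{proof}
Let $g\ge8$ be an integer. Take $g$ copies of a unit vector $f$, together with $g^2$ unit \emph{decoys} and $g^2-g$ equally long \emph{short} vectors of total squared length $g/4$. Distinct vectors are orthogonal, and $m=g^2$. By Bessel's inequality, a subspace of dimension $s$ lowers the total error of the decoys and short vectors by at most $s$. Hence $g/8\le g/4-1\le\OPT\le g/4$, where the upper bound comes from the line through $f$. Every line has total error at most $2g^2$, so \eqref{eq:A} holds with $\delta=1/(16g)$.

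Until $f$ is drawn, each of the at most $g/20$ draws picks it with probability at most $g/(g^2-g/20)\le2/g$. So it is missed with probability at least $0.9$, and the span is then orthogonal to $f$. Any $g^2$ of the points have total squared length at least $5g/4$, of which the span removes at most $g/20$.
\end{proof}

\subsection{Multiplicative approximation by exchanging points}
In this example, the direction that matters is carried by $16\delta m$ points. A much smaller group could simply be given up and replaced by the nearest outliers. This holds for all $k$ and $p$. The function $t\mapsto\cost_t(V^*)$ is convex and nonincreasing, so \eqref{eq:A} gives
\begin{equation}\label{eq:exchange}
\cost_{(1-\lambda)m}(V^*)\le(1-\lambda)\OPT+\lambda\cost_0(V^*)\le(1+\lambda/\delta)\,\OPT
\qquad(0\le\lambda\le1).
\end{equation}
It is therefore enough to compete with $V^*$ while discarding $\eps\delta m$ more points than it does. We will do so by discarding a small fraction of every point.

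\section{$\ell_p$ subspace approximation with outliers}
For $r,R\ge0$, let $\psi(r,R)=(r-R)/(r+R)$ if $r>R$, and $\psi(r,R)=0$ otherwise. The next lemma uses a leave-one-out argument. Such arguments are classical for support vector machines \cite{VC} and, with leverage scores, for least squares \cite{FW}. Here the convex program serves only the analysis and is never solved by an algorithm.

\begin{lemma}\label{lem:loo}
Let $x_i\in\R^d$ and $a_i\in\R^k$ for $i\in[n]$, let $A^*\in\R^{d\times k}$, and let $\mu$ be a distribution on $[n]$. To every sequence $S\in[n]^s$ one can assign a matrix $A_S$, with columns in $\spn(S)$, such that $\norm{A_Sa_i}\le\norm{A^*a_i}$ for all $i$ and
\[
\E_{S\sim\mu^s}\sum_i\mu_i\,\psi\big(\norm{x_i-A_Sa_i},\,\norm{x_i-A^*a_i}\big)\le\frac{k}{s+1}.
\]
\end{lemma}
\begin{proof}
Fix $\xi>0$ and put $R_i=\norm{x_i-A^*a_i}+\xi$. Let $\mathcal K$ be the closed convex set of matrices $A$ with $\norm{Aa_i}\le\norm{A^*a_i}$ for all $i\in[n]$. Define $A_S$ as the unique solution of
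\[
\min\big\{\norm{A}_F^2\;:\;A\in\mathcal K,\ \ \norm{x_j-Aa_j}^2\le R_j^2\ \text{ for all }j\in S\big\}.
\]
If $A$ is feasible, then so is $P_SA$, and its norm is no larger. Hence $A_S=P_SA_S$.

Consider a sequence of $s+1$ indices, and relabel its entries, with repetitions, as $1,\dots,s+1$. Let $A$ be its solution. The matrix $A^*\in\mathcal K$ satisfies the $s+1$ constraints strictly. So there are multipliers $u_j\ge0$ such that $A$ minimizes
\[
\mathcal L(B)=\norm{B}_F^2+\sum_j u_j\big(\norm{x_j-Ba_j}^2-R_j^2\big)
\]
over $\mathcal K$, and $\mathcal L(A)=\norm{A}_F^2$. Put $H=\mathrm{Id}+\sum_ju_ja_ja_j^{\top}$. Expanding the quadratic $\mathcal L$ about its constrained minimizer gives
\[
\mathcal L(B)-\mathcal L(A)\ge\|(B-A)H^{1/2}\|_F^2\qquad(B\in\mathcal K).
\]
The numbers $\ell_j=u_ja_j^{\top}H^{-1}a_j$ are nonnegative, and their sum is $k-\operatorname{tr}H^{-1}\le k$.

Let $B$ be the solution with entry $j$ left out, and let $r=\norm{x_j-Ba_j}$. Then $\norm{B}_F\le\norm{A}_F$, and $B$ satisfies the other $s$ constraints. Thus $\mathcal L(B)-\mathcal L(A)\le u_j(r^2-R_j^2)$. If $r>R_j$, it follows that
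\[
(r-R_j)^2\le\norm{(B-A)a_j}^2\le\|(B-A)H^{1/2}\|_F^2\;a_j^{\top}H^{-1}a_j\le\ell_j\,(r^2-R_j^2).
\]
In all cases, therefore, $\psi(r,R_j)\le\ell_j$. For independent draws from $\mu$, the $s+1$ leave-one-out values of $\psi$ have the same expectation, and their sum is at most $k$. This proves the bound with $R_i$ as the second argument.

Finally let $\xi\to0$. There are finitely many $S$, and $\norm{A_S}_F\le\norm{A^*}_F$, so all the $A_S$ converge along a subsequence. The limits satisfy the lemma because $\psi$ is lower semicontinuous.
\end{proof}

\subsection{Additive approximation: all dimensions at once}
The first consequence needs no assumption on the input. Its only loss is additive in the number of discarded points.

\begin{theorem}\label{thm:uniform}
Let $\dim V\le k$, and let $S$ consist of $s$ independent uniform indices. There are a subspace $W\subseteq\spn(S)$ with $\dim W\le k$ and a number $\Theta\ge0$, both depending on $S$, such that
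\[
\E\,\Theta\le\frac{2pkn}{s+1}\qquad\text{and}\qquad\cost_{t+\Theta}(W)\le\cost_t(V)\quad\text{for all }t\ge0.
\]
\end{theorem}
\begin{proof}
Choose $A^*$ and $a_i$ with $A^*a_i=P_Vx_i$, and apply Lemma~\ref{lem:loo}. Let $W$ be the column space of $A_S$. Put $r_i=\norm{x_i-A_Sa_i}\ge d(x_i,W)$, $R_i=d(x_i,V)$ and
\[
\theta_i=\min\{1,\,2p\,\psi(r_i,R_i)\},\qquad\Theta=\sum_i\theta_i.
\]
The lemma bounds $\E\,\Theta$ as stated. When $r_i>R_i$, Bernoulli's inequality gives $(R_i/r_i)^p\ge1-p(1-R_i/r_i)\ge1-2p\,\psi(r_i,R_i)$. Hence
\begin{equation}\label{eq:frac}
(1-\theta_i)\,c_i(W)\le c_i(V)\qquad\text{for every }i.
\end{equation}
If the weights $w_i$ attain $\cost_t(V)$, then the weights $w_i(1-\theta_i)$ sum to at least $n-t-\Theta$. By \eqref{eq:frac}, they give $W$ an error of at most $\cost_t(V)$.
\end{proof}

For example, with probability at least $1/2$, the span of $\lceil4pk/\eta\rceil$ uniform points contains a solution with $\cost_{m+\eta n}(W)\le\OPT$. The next consequence concerns one round of adaptive sampling.

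\begin{theorem}\label{thm:adaptive}
Let $\dim V\le k$, let $0<\eps\le1$, and let $U$ be any subspace with $\cost_0(U)>0$. Let $S$ consist of $s$ independent indices drawn with probabilities proportional to $c_i(U)$. Then $U+\spn(S)$ contains a subspace $W$ with $\dim W\le k$ such that
\[
\E\sum_i\big(c_i(W)-(1+\eps)c_i(V)\big)_+\le p\Big(\frac{10p}{\eps}\Big)^p\frac{k}{s+1}\,\cost_0(U).
\]
\end{theorem}
\begin{proof}
Write $P_Vx_i=Ba_i$ with $B\in\R^{d\times k}$. Apply Lemma~\ref{lem:loo} to the points $y_i=x_i-P_Ux_i$ and the matrix $A^*=B-P_UB$. Let $W$ be the column space of $P_UB+A_S$. Put $d_i=d(x_i,V)$, $R_i=\norm{y_i-A^*a_i}$, $r_i=\norm{y_i-A_Sa_i}$ and $\psi_i=\psi(r_i,R_i)$. With $h_i=\norm{P_U(x_i-Ba_i)}$ we have
\[
d_i^2=h_i^2+R_i^2,\qquad d(x_i,W)^2\le h_i^2+r_i^2,\qquad r_i\le\norm{y_i}+\norm{A^*a_i}\le2\norm{y_i}+R_i.
\]
So $d(x_i,W)-d_i$ is at most $(r_i-R_i)_+=\psi_i(r_i+R_i)$, which in turn is at most $2\norm{y_i}$.

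If $\norm{y_i}\le\eps d_i/(4p)$, then $c_i(W)\le(1+\eps)c_i(V)$. Otherwise both $d(x_i,W)$ and $r_i+R_i$ are at most $10p\norm{y_i}/\eps$. The mean value theorem then gives $c_i(W)-c_i(V)\le p(10p/\eps)^p\psi_i\norm{y_i}^p$. Sum over $i$ and use the lemma.
\end{proof}

\subsection{Multiplicative approximation}
We use the following result of \cite[Theorem 3]{DV07}. In time $O(ndk)$ one can find at most $k$ input points whose span $U_0$ satisfies, with probability at least $0.99$,
\begin{equation}\label{eq:start}
\cost_0(U_0)\le\beta\min_{\dim V\le k}\cost_0(V),\qquad\beta=2^{O(pk\log(2k))}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A}. Each of the following holds with probability at least $1/2$.
\begin{enumerate}
\item[(a)] A sample of $\lceil4pk/(\eps\delta\alpha)\rceil$ independent uniform indices is good.
\item[(b)] For every $\alpha$, adaptive sampling finds a good set $S$ of size $O_p\big(k^2\log(2k)+k/(\eps^{p+1}\delta)\big)$ in time $O(nd|S|)$. Its span contains a solution with error at most $(1+\eps)\OPT$ on the set $I$ itself.
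\end{enumerate}
\end{theorem}
\begin{proof}
(a) Apply Theorem~\ref{thm:uniform} to $V^*$. By Markov's inequality, $\Theta\le\eps\delta m$ with probability at least $1/2$. Then \eqref{eq:exchange} gives
\[
\cost_m(W)\le\cost_{m-\Theta}(V^*)\le(1+\eps)\,\OPT.
\]

(b) Put $T=\cost_0(V^*)$ and condition on \eqref{eq:start}. Starting from $U_0$, run $\lceil\log_2\beta\rceil$ rounds of $\lceil2p(10p)^pk\rceil$ draws. If the span ever contains all the points, stop, since projecting $V^*$ onto it increases no distance. By Theorem~\ref{thm:adaptive} with $\eps=1$, a round turns $U$ into $U'$ with $\E\cost_0(U')\le2T+\cost_0(U)/2$. The expected total error after these rounds is thus at most $5T$.

Run one more round with $\lceil40pk(20p/\eps)^p/(\eps\delta)\rceil$ draws. Theorem~\ref{thm:adaptive}, with $\eps/2$ in place of $\eps$, gives
\[
\E\sum_i\big(c_i(W)-(1+\eps/2)c_i(V^*)\big)_+\le\eps\delta T/8\le\eps\,\OPT/8.
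\]
With probability at least $3/4$, the sum is at most $\eps\,\OPT/2$. Now restrict it to $I$.
\end{proof}

Part (a) uses much less than \eqref{eq:A}. Suppose only that $\cost_{0.99m}(V^*)\le\OPT/\delta$, which places no bound on the farthest $99\%$ of the outliers. Convexity on $[0.99m,m]$ gives the same conclusion with a sample $100$ times larger. For $p=2$, a bound of the kind in (b) can also be extracted from the variance calculation in \cite{DRVW}.

\subsection{A subset whose size does not depend on $\delta$}
Throughout this subsection, put
\[
\theta=\frac{\eps}{4p},\qquad\kappa=k+\Big\lceil\frac{4k}{\theta}\ln\frac{2k}{\theta^2}\Big\rceil=O\Big(\frac{pk}{\eps}\log\frac{2pk}{\eps}\Big).
\]
We search the $\kappa$-element subsets of a pool whose size is independent of $n$. The pool is drawn by sensitivity sampling, with sensitivities bounded through a projection as in \cite{VX}. The next lemma computes crude bounds in linear time.

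\begin{lemma}\label{lem:sens}
Suppose that \eqref{eq:start} holds and $\cost_0(U_0)>0$. In time $O(ndk)$ one can compute a distribution $q$ with full support such that, with probability at least $0.95$,
\[
c_i(W)\le\Gamma q_i\cost_0(W)\quad\text{for all $i$ and all $W$ with $\dim W\le k$},\qquad\Gamma=2^{O(pk\log(2k))}.
\]
\end{lemma}
\begin{proof}
Any vectors $b_1,\dots,b_n$ of rank at most $k$ admit numbers $\sigma_i\ge0$ with $\sum_i\sigma_i\le k^p$ and
\begin{equation}\label{eq:auer}
\norm{\Pi b_i}^p\le\sigma_i\sum_l\norm{\Pi b_l}^p\qquad\text{for all }i\text{ and all matrices }\Pi.
\end{equation}
Indeed, take an Auerbach basis $(v^j)$ of the subspace $\{(\inner{b_i}{z})_i:z\in\R^d\}$ of $\ell_p^n$, and put $\sigma_i=(\sum_j|v^j_i|)^p$. This proves \eqref{eq:auer} for linear functionals. Averaging over Gaussian functionals proves it in general.

Start with $b_i^0=P_{U_0}x_i$. For $0\le j<\dim U_0$, put $N_j^p=\sum_i\|b_i^j\|^p$ and draw an index $z$ with probability $\|b_z^j\|^p/N_j^p$. Let $u_j=b_z^j/\|b_z^j\|$ and $b_i^{j+1}=b_i^j-\langle b_i^j,u_j\rangle u_j$. Let $q$ be the average of these sampling distributions, the distribution proportional to $c_i(U_0)$, and the uniform distribution.

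For a matrix $\Pi$, write $E_j^p=\sum_i\|\Pi b_i^j\|^p$. Take the numbers $\sigma_i$ of \eqref{eq:auer} for the vectors $b_i^j$. The expectation of $\sigma_z/\|b_z^j\|^p$ is at most $k^p/N_j^p$. So, except with probability $1/(20k)$, we have $\norm{\Pi u_j}\le20k^2E_j/N_j$ for every $\Pi$. Suppose this holds for all $j$. Then $E_{j+1}\le21k^2E_j$, and
\[
\|\Pi b_i^0\|\le\sum_j\|b_i^j\|\,\norm{\Pi u_j}\le(21k^2)^kE_0\sum_j\|b_i^j\|/N_j.
\]
Take $\Pi=\mathrm{Id}-P_W$. By \eqref{eq:start} and the triangle inequality, $E_0\le2(\beta\cost_0(W))^{1/p}$. Also $\|b_i^j\|^p/N_j^p\le(k+2)q_i$ and $c_i(U_0)\le(k+2)q_i\beta\cost_0(W)$. The claim follows from $d(x_i,W)\le\|\Pi b_i^0\|+d(x_i,U_0)$.
\end{proof}

Fix a subspace $V$ with $\dim V\le k$ and positive radii $R_i\ge d(x_i,V)$. Say that a pair of index sets $B\subseteq S$ \emph{covers} $i$ if
\[
\frac{P_Vx_i}{R_i}=\sum_{j\in B}a_j\frac{P_Vx_j}{R_j}\ \text{ for some }a\in[-1,1]^B,\qquad\text{and}\qquad\norm{x_i-P_SP_Vx_i}\le(1+\theta)R_i.
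\]
The following auxiliary lemma is a determinant form of the angle-drop argument of \cite{SV}.

\begin{lemma}\label{lem:cover}
For every $Q\subseteq[n]$, some pair $B\subseteq S\subseteq Q$ with $|B|\le k$ and $|S|\le\kappa$ covers all of $Q$.
\end{lemma}
\begin{proof}
Rescale each point so that $R_i=1$. Let $B$ index a basis of maximum volume among the vectors $P_Vx_i$, $i\in Q$, and let $A$ have this basis as its columns. Cramer's rule gives the first condition. Start with $S=B$, and put
\[
Z=(\mathrm{Id}-P_S)A,\qquad G=Z^{\top}Z+(\theta^2/k)\,\mathrm{Id}.
\]
The columns of $Z$ have length at most $1$, so $(\theta^2/k)^{|B|}\le\det G\le2^{|B|}$.

Suppose that a point $x=Aa+e$ of $Q$, with $e\perp V$, violates the second condition. Then $\norm{e+Za}>1+\theta$. Since $\norm{e}\le1$ and $\norm{a}^2\le k$, we get $\norm{Za}>\theta$ and $a^{\top}Ga\le2\norm{Za}^2$. Put $e'=e-P_Se$ and $y=x-P_Sx=e'+Za$. From $\norm{y}^2+\norm{P_Se}^2>(1+\theta)^2\norm{e}^2$ we obtain $\norm{y}>(1+\theta)\norm{e'}$. Therefore
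\[
2\inner{y}{Za}=\norm{y}^2-\norm{e'}^2+\norm{Za}^2\ge\tfrac\theta2\norm{y}^2+\norm{Za}^2\ge2\sqrt{\theta/2}\,\norm{y}\norm{Za}.
\]
Adding $x$ to $S$ replaces $G$ by $G-vv^{\top}$, where $v=Z^{\top}y/\norm{y}$. We have $v^{\top}G^{-1}v\ge\inner{v}{a}^2/(a^{\top}Ga)\ge\theta/4$, so $\det G$ is multiplied by at most $1-\theta/4$. This can happen at most $(4k/\theta)\ln(2k/\theta^2)$ times.
\end{proof}

\begin{prop}\label{prop:search}
Given $t\ge0$ and $0<\gamma\le1$, in time $nd\,2^{\poly(pk/\eps)}\gamma^{-O(\kappa)}$ one can find $S$ with $|S|\le\kappa$ and $W\subseteq\spn(S)$ with $\dim W\le k$ that have the following property. For each fixed $V$ with $\dim V\le k$, with probability at least $0.9$,
\[
\cost_t(W)\le(1+\eps)\cost_t(V)+6\gamma\cost_0(V).
\]
\end{prop}
\begin{proof}
Compute $U_0$ and $T_0=\cost_0(U_0)$. If $T_0=0$, return $U_0$ and its spanning points. Otherwise compute $q$ by Lemma~\ref{lem:sens}, put $\nu=\gamma/(2\Gamma)$, and draw a pool of $N_0=O((\kappa/\nu)\log(\kappa/\nu))$ independent indices from $q$.

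Enumerate the pairs $B\subseteq S$ in the pool with $|B|\le k$ and $|S|\le\kappa$. For each $j\in B$, enumerate the powers of two $\rho_j$ in the interval
\[
\big[(\gamma q_jT_0/\beta)^{1/p},\ 2(2\Gamma q_jT_0/\gamma)^{1/p}\big].
\]
Then enumerate the points $v_j$ of a grid in $\spn(S)$ that approximates the ball of radius $\rho_j$ about $x_j$ to within $\theta\rho_j/(2k)$. Each choice gives a candidate $\spn\{v_j:j\in B\}$. Among these candidates and $U_0$, return one of least $\cost_t$. There are $2^{\poly(pk/\eps)}\gamma^{-O(\kappa)}$ candidates, and each can be evaluated in time $O(nd\poly(\kappa))$ using linear-time selection.

For the analysis, condition on \eqref{eq:start} and on the conclusion of Lemma~\ref{lem:sens}, and put $T=\cost_0(V)$. If $T_0\le\gamma T$, then $U_0$ meets the bound. Otherwise $T_0/\beta\le T\le T_0/\gamma$. Define the radii by $R_i^p=c_i(V)+\gamma q_iT$.

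We use the sample compression argument of \cite{LW}. There are at most $(2N_0+1)^\kappa$ ways to specify a pair by positions in the pool. If a pair leaves $q$-mass more than $\nu$ uncovered, it covers all the other draws with probability at most $e^{-\nu(N_0-\kappa)}$. So, except with probability $0.04$, the pair that Lemma~\ref{lem:cover} provides for the pool leaves mass at most $\nu$ uncovered.

Consider this pair. For $j\in B$, we have $R_j^p\le2\Gamma q_jT$, so some enumerated $\rho_j$ lies in $[R_j,2R_j)$. Since $\norm{x_j-P_SP_Vx_j}\le R_j$, some grid point satisfies $\norm{v_j-P_SP_Vx_j}\le\theta R_j/k$. Let $W$ be the span of these points. Every covered index has $d(x_i,W)\le(1+2\theta)R_i$, and hence $c_i(W)\le(1+\eps)R_i^p$. The uncovered indices contribute at most $\Gamma\nu\cost_0(W)=(\gamma/2)\cost_0(W)$ in total. Summing over all indices gives $\cost_0(W)\le4T+\cost_0(W)/2$, so $\cost_0(W)\le8T$. Summing instead with the weights that attain $\cost_t(V)$ gives $\cost_t(W)\le(1+\eps)\cost_t(V)+2\gamma T+4\gamma T$.
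\end{proof}

\begin{theorem}\label{thm:small}
Assume \eqref{eq:A}. With probability at least $1/2$, one can find a good set of size $O(\kappa)$, together with a $(1+\eps)$-approximate solution in its span, in time
\[
\min\{n,N\}\cdot d\cdot2^{\poly(pk/\eps)}\,\delta^{-O(\kappa)},\qquad\text{where }\ N=O\Big(\frac{\kappa^2}{\eps^2\delta^2\alpha}\log\frac{\kappa}{\eps\delta\alpha}\Big).
\]
The algorithm reads at most $N$ points.
\end{theorem}
\begin{proof}
It suffices to obtain the factor $1+O(\eps)$. Put $\gamma=\eps\delta/120$ and $\lambda=\eps\delta/3$. If $n\le N$, apply Proposition~\ref{prop:search} with $t=m$. Otherwise apply it to $N$ independent uniform points, with $t=(1-\lambda)\alpha N$. Hats will denote quantities computed on this sample.

Let $G_W(\tau)$ be the fraction of points with $c_i(W)>\tau$. Then
\begin{equation}\label{eq:tail}
\cost_{an}(W)=n\int_0^\infty(G_W(\tau)-a)_+\,d\tau\qquad(a\ge0).
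\end{equation}
We use the relative approximation theorem \cite{LLS,HS}. For a set system of VC dimension $D$, a uniform sample of size $O((D\log(2/\alpha)+\log(1/\varphi))/(\lambda^2\alpha))$ estimates the measure $G$ of every set to within $\frac\lambda2\max\{G,\alpha\}$, except with probability $\varphi$.

Fix $\kappa$ positions in the sample, and consider the subspaces $W$ of their span. The functions $\norm{x}^2-x^{\top}P_Wx-\tau^{2/p}$ lie in a vector space of dimension at most $\kappa^2+2$, which bounds the VC dimension of their positivity sets. Apply the theorem to the other $N-\kappa$ draws, and take a union bound over the at most $N^\kappa$ choices of positions. The fixed draws change an estimate by at most $\kappa/N\le\lambda\alpha/2$. Apply the theorem also to the nested sets defined by $V^*$. With probability at least $0.95$, both the output $W$ and $V^*$ then satisfy $|\hat G-G|\le\lambda\max\{G,\alpha\}$ for all $\tau$. Consequently,
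\begin{align*}
(1-\lambda)(G_W-\alpha)_+&\le\big(\hat G_W-(1-\lambda)\alpha\big)_+,\\
\big(\hat G_{V^*}-(1-\lambda)\alpha\big)_+&\le(1+\lambda)\big(G_{V^*}-(1-3\lambda)\alpha\big)_+.
\end{align*}
By Markov's inequality, $\widehat{\cost}_0(V^*)\le20(N/n)\OPT/\delta$ with probability at least $0.95$. Combining \eqref{eq:tail} with Proposition~\ref{prop:search} gives
\[
(1-\lambda)\cost_m(W)\le\frac nN\,\widehat{\cost}_t(W)\le(1+\eps)(1+\lambda)\cost_{(1-3\lambda)m}(V^*)+\eps\,\OPT.
\]
By \eqref{eq:exchange}, the right side is at most $(1+O(\eps))\OPT$.
\end{proof}

\section{Lower bounds}
We use the following fact twice. If $v_1,v_2,\dots$ are orthogonal, $\norm{v_i}^p\le w$ and $\dim W\le k$, then
\begin{equation}\label{eq:save}
\sum_i\big(\norm{v_i}^p-d(v_i,W)^p\big)\le pkw.
\end{equation}
It follows from Bessel's inequality and the bound $1-(1-a)^{p/2}\le pa$ for $a\in[0,1]$.

\subsection{Sample complexity}
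We hide a version of the example of Deshpande and Vempala \cite{DV06} among outliers.

\begin{theorem}\label{thm:query}
Let $\eps\le1/12$ and $\delta\le1/7$, and let $\alpha\le1/2$ be rational. Suppose that on every input satisfying \eqref{eq:A}, an algorithm reads or outputs at most $s$ points in total, and its output is good with probability at least $1/2$. Then $s\ge pk/(224\,\eps\delta\alpha)$. Moreover, on some such inputs every good set has more than $pk/(8\eps)$ points.
\end{theorem}
\begin{proof}
Let $n$ be large compared with all the other parameters, including $s$, and put $g=\lfloor7\delta m/k\rfloor$. Using orthonormal vectors $f_u,z_{u,l}$, take the $gk$ \emph{signal} points $\sqrt{2/p}\,f_u+z_{u,l}$ for $u\le k$ and $l\le g$. Add $m$ decoys of length $3^{1/p}$ on further axes. Let the remaining points be zero, and order all the points at random.

The span of the $f_u$ shows that $\OPT\le gk$. Any $n-m$ points include at least $gk$ nonzero ones. Projecting out the $f_u$ and applying \eqref{eq:save} gives $\OPT\ge gk-3pk\ge6\delta m$. Every point has $\norm{x}^p\le3$, so every subspace has total error at most $6m$. Thus \eqref{eq:A} holds.

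Suppose that $S$ contains $s_u$ signal points of group $u$. Any other point of that group has squared distance $1+2/(p+2s_u)$ from $\spn(S)$. Since $\ln(1+a)\ge a/(1+a)$, its error is at least $1+p/(p+2s_u+2)$. A decoy outside $S$ has the larger error $3$. If $\sum_us_u\le pk/(8\eps)$, convexity gives
\[
\cost_m(\spn(S))\ge gk\Big(1+\frac{p}{3p+p/(4\eps)}\Big)-3|S|\ge(1+2\eps)gk-3|S|.
\]
For $|S|$ bounded and $n$ large, this exceeds $(1+\eps)\OPT$, which proves the last assertion. Each new position that the algorithm reads or outputs holds a signal point with conditional probability at most $gk/(n-s)\le14\delta\alpha$. Markov's inequality now gives $14\delta\alpha s\ge pk/(16\eps)$.
\end{proof}

\subsection{Polynomial-time algorithms}
\begin{theorem}\label{thm:hard}
For each $p\ge1$ there is $c>0$ with the following property. Let $\eps=\eps(k)\in(0,1]$ and $\delta=\delta(k)\in(0,c]$ satisfy $1/(\eps\delta)\le k^{O(1)}$. Suppose that for all large $k$, on rational inputs with $\alpha=1/2$ that satisfy \eqref{eq:A}, a randomized polynomial-time algorithm returns at most $ck/(\eps\delta)$ indices, which form a good set with probability at least $1/2$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
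\end{theorem}

Any constant success probability can be raised to $1/2$ by taking a union of independent runs. Choosing $\delta=k^{-a}$ for a large constant $a$ therefore excludes every bound $\poly(k/\eps)\,\delta^{-1+\eta}$ with fixed $\eta>0$, and in particular \eqref{eq:claim}. Padding with zero vectors carries the lower bound to smaller $\alpha$.

The proof merges many instances of an NP-hard problem, so that a small good set must point to the satisfiable one. Its last step follows the arguments for selective sets and instance compression in \cite{Ko,FS,Dru}.

\begin{proof}
\emph{The starting problem.} An instance is a loopless $\Delta$-regular multigraph on $[k]$, with a set of allowed pairs from $\Sigma^2$ on each edge. By the PCP theorem, there are constants $\Delta,|\Sigma|,\zeta_0>0$ for which it is NP-hard to distinguish satisfiable (YES) instances from NO instances, in which every labeling violates at least $\zeta_0k$ edges. We may assume that $|\partial K|\ge\min\{|K|,k-|K|\}$ for all $K\subseteq[k]$, where $\partial K$ is the set of edges leaving $K$. Regularity and this expansion are obtained from bounded-degree instances by adding edges that are always satisfied; see \cite{Dinur}.

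Put $\zeta=\min\{1/2,\zeta_0/(2\Delta)\}$. In a NO instance,
\begin{equation}\label{eq:no}
\text{a labeling of any $K\subseteq[k]$ satisfies at most $(\Delta/2-\zeta)|K|$ edges inside $K$.}
\end{equation}
Indeed, there are $(\Delta|K|-|\partial K|)/2$ edges inside $K$, which settles the case $|K|\le k/2$. Otherwise put $y=k-|K|$. At least $(\zeta_0k-\Delta y)_+$ edges inside $K$ are violated, and $y/2+(\zeta_0k-\Delta y)_+\ge\zeta k$.

\medskip\noindent\emph{The point set.} Put $C=2\Delta|\Sigma|$. Choose a constant $\rho>0$ with $36C\rho^2\le\zeta/4$, put $\eta=\zeta\rho^p/16$, and choose a positive integer $L$ with $2C/L^p\le\eta$. Take instances $\Phi_1,\dots,\Phi_t$ on $[k]$. A \emph{label} at vertex $u$ is a triple $\lambda=(j,u,a)$ with $j\le t$ and $a\in\Sigma$. Using distinct coordinate vectors $f_u,g_\lambda$, put $y_\lambda=Lf_u+g_\lambda$. The \emph{structural} points are:
\begin{itemize}
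\item $2C$ copies of each \emph{anchor} $f_u$;
\item $C$ copies of each \emph{label point} $y_\lambda$;
\item an \emph{edge point} $y_{(j,u,a)}+y_{(j,v,a')}$ for each edge $uv$ of each $\Phi_j$ and each allowed pair $(a,a')$.
\end{itemize}
The label and edge points with index $j$ form \emph{block} $j$. The number $b$ of structural points satisfies $tk\le b\le C_1tk$ for a constant $C_1$. Put $h=(3C+\Delta/2)k$, and add $N=b-2h$ \emph{short} points of length $w^{1/p}$ on new axes. With $\alpha=1/2$, exactly $N+h$ points are kept.

Put $C_2=(2L+2)^p$. Choose $w^{1/p}$ to be a power of two with $4C_2\delta\le w<2^{p+2}C_2\delta$. Let $t=\lfloor c_1/(\eps\delta)\rfloor$, where the constant $c_1$ is small enough that $\eps bw<\eta k$. If $c$ is small enough, then
\[
pw\le\eta,\qquad N-(p+1)k\ge b/2,\qquad ck/(\eps\delta)\le tk/40.
\]
The construction has size polynomial in $k$.

\medskip\noindent\emph{Counting the points near a subspace.} Fix $W$ with $\dim W\le k$. Call a structural point \emph{captured} if it is within distance $\rho$ of $W$. Suppose that $r$ vectors are within $3\rho$ of $W$, and that each has a private coordinate, where it equals $1$ and the others vanish. Their matrix has $r$ singular values of size at least $1$. The Eckart--Young theorem gives $r-k\le9\rho^2r$, and so
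\begin{equation}\label{eq:private}
r\le k+\xi k,\qquad\text{where }\xi=18\rho^2.
\end{equation}

At each vertex $u$ that has a captured label, choose one such label $\lambda(u)$ and call it \emph{principal}. Let $k_0$ count the vertices whose anchor is not captured, and $k_1$ those with no captured label. Let $n_1$ count the captured labels that are not principal. Apply \eqref{eq:private} to the distinct captured anchors and the differences $y_\lambda-y_{\lambda(u)}$ for these $n_1$ labels. This gives $n_1\le k_0+\xi k$.

Call an edge point \emph{proper} if both its labels are principal. Let $n_2$ count the captured edge points that are not proper. A label occurs in at most $C/2$ edge points, so we can select at least $n_2/C$ of these points with pairwise disjoint labels. From each selected point, subtract $y_{\lambda(u)}$ for each endpoint $u$ that has a principal label. The resulting vector is within $3\rho$ of $W$, and a non-principal label gives it a private coordinate. It also vanishes on $f_u$ whenever $u$ has a principal label. Together with the captured anchors of such vertices, \eqref{eq:private} gives $n_2\le C(k_0+k_1+\xi k)$.

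Let $n_3$ be the number of proper edge points. The number of captured points is at most
\begin{equation}\label{eq:count}
2C(k-k_0)+C(k-k_1+n_1)+n_2+n_3\le3Ck+2C\xi k+n_3\le3Ck+\zeta k/4+n_3.
\end{equation}

\medskip\noindent\emph{The assumption holds.} Since $n_3\le\Delta k/2$, at most $h+k$ points are captured. Each other structural point has error at least $\rho^p\ge w$. By \eqref{eq:save}, $\OPT\ge(N-k-pk)w\ge bw/2$. Every subspace has total error at most $2C_2b$. Hence \eqref{eq:A} holds, whatever the instances are.

\medskip\noindent\emph{A good set points to the YES instance.} Suppose that $\Phi_j$ is a YES instance and all the others are NO instances. Span the $k$ label points of a satisfying labeling of $\Phi_j$. This subspace contains $Ck$ label points and $\Delta k/2$ edge points, and every anchor is within $1/L$ of it. Keeping these points and all the short ones gives $\OPT\le Nw+\eta k$. Therefore
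\begin{equation}\label{eq:yes}
(1+\eps)\,\OPT<Nw+3\eta k.
\end{equation}

Call a block \emph{heavy} if $S$ contains more than $k/4$ of its points. Suppose that block $j$ is not heavy, and let $W\subseteq\spn(S)$ have dimension at most $k$. A label $\lambda$ can be captured only if some point of $S$ uses the coordinate $g_\lambda$. So at most $k/2$ principal labels belong to block $j$. Applying \eqref{eq:no} to the other blocks gives $n_3\le(\Delta/2-\zeta)k+\zeta k/2$. By \eqref{eq:count}, at most $h-\zeta k/4$ points are captured. Any $N+h$ points thus include $\lceil\zeta k/4\rceil$ uncaptured structural points, and $N$ further points that are short or uncaptured. By \eqref{eq:save},
\[
\cost_m(W)\ge Nw+\zeta\rho^pk/4-pkw\ge Nw+3\eta k.
\]
Comparing with \eqref{eq:yes}, we see that block $j$ is heavy in every good set.

\medskip\noindent\emph{Small circuits.} Fix $k$, and assume that NO instances of this size exist, since otherwise there is nothing to decide. A \emph{test} consists of a position $j$ and NO instances for the other $t-1$ positions. It inserts an instance $\Phi$ at position $j$, runs the algorithm, and accepts if block $j$ is heavy. Every test accepts every YES instance with probability at least $1/2$.

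At most $t/10$ blocks are heavy in any output. Given a distribution on NO instances, fill all $t$ positions independently from it and choose $j$ uniformly. By symmetry, the acceptance probability is at most $1/10$. The minimax theorem therefore gives one distribution on tests that accepts \emph{each} NO instance with probability at most $1/10$. There are only $2^{\poly(k)}$ instances. By Hoeffding's inequality and a union bound, some list of $\poly(k)$ tests and random strings separates all YES instances from all NO instances by thresholding the acceptance rate at $0.3$. Hardwiring this list gives circuits of polynomial size for an NP-hard problem.
\end{proof}

\section{M-estimator losses with outliers}
Let $M:\R_{\ge0}\to\R_{\ge0}$ be nondecreasing, with $M(\lambda r)\le\lambda^pM(r)$ for all $\lambda\ge1$. Huber's loss satisfies this with $p=2$. So does Tukey's biweight loss, taken to be constant beyond its threshold. Define the costs, the optimum and assumption \eqref{eq:A} using $c_i(W)=M(d(x_i,W))$.

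\begin{theorem}\label{thm:M}
Theorems~\ref{thm:uniform} and~\ref{thm:main}(a) hold for the loss $M$, with the same bounds.
\end{theorem}
\begin{proof}
For $0\le R<r$ we have $M(R)\ge(R/r)^pM(r)$. Thus \eqref{eq:frac} remains true. The rest of the two proofs, including \eqref{eq:exchange}, does not depend on the loss.
\end{proof}

\section{Affine subspaces with outliers}
For affine subspaces, \cite{DP} gives an additive guarantee when $p=2$. We obtain a multiplicative subset selection guarantee for every loss $M$ as above, and for several affine subspaces at once. A solution is now a union of $j$ affine subspaces, each of dimension at most $k$. Define the costs, the optimum and assumption \eqref{eq:A} using the distance to this union.

\begin{theorem}
Assume \eqref{eq:A}. With probability at least $1/2$, the linear span of $\lceil4pj(k+1)/(\eps\delta\alpha)\rceil$ independent uniform points contains a solution of cost at most $(1+\eps)\OPT$ with $\alpha n$ outliers.
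\end{theorem}
\begin{proof}
Let $A^*$ have $j$ blocks of $k+1$ columns. Each block lists a base point and spanning directions for one of the optimal affine subspaces. Choose $a_i\in\R^{j(k+1)}$ so that $A^*a_i$ is a nearest point to $x_i$ in the optimal solution, with $a_i$ supported on one block and with first entry $1$ in that block. The blocks of the matrix $A_S$ from Lemma~\ref{lem:loo} describe $j$ affine subspaces of $\spn(S)$, and their union contains every $A_Sa_i$. The proofs of Theorems~\ref{thm:uniform}, \ref{thm:main}(a) and~\ref{thm:M} now apply with $j(k+1)$ in place of $k$.
\end{proof}

\end{document}
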